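\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\vep}{\varepsilon}
\newcommand{\bn}{\boldsymbol{n}}
\newcommand{\hmu}{\widehat{\boldsymbol{\mu}}}
\newcommand{\thit}{t_{\mathrm{hit}}}
\newcommand{\tcov}{t_{\mathrm{cov}}}
\newcommand{\Nopt}{\mathscr{N}^*}
\newcommand{\En}{\mathscr{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\KL}{KL}

\begin{document}

\title{\bf Inverse Sampling along an Unknown Markov Chain:\\ The Sample Size Needed to Estimate a Bounded Mean}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the sequential estimation of the long-run mean $\mu>0$ of samples in $[0,1]$ generated along one trajectory of an unknown irreducible Markov chain. The states are observed and the finite state set is known, but no bound on mixing is available. We give an explicit inverse sampling scheme that guarantees relative error $\vep$ with confidence $1-\delta$. Its average sample size is at most an absolute constant times
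\[
\Big(\frac{\sigma^2}{\vep^2\mu^2}+\frac{B}{\vep\mu}+\tcov\Big)\ln\frac2\delta ,
\]
where $\sigma^2$ is the asymptotic variance, $B-1$ is the oscillation of the solution of the Poisson equation, and $\tcov$ is the cover time. For $\vep\le1/3$ and $\delta\le1/4$ we compare the scheme, chain by chain and from the worst initial state, with every procedure that gives the same guarantee for all irreducible chains. The scheme is optimal up to an absolute constant whenever the first two terms together exceed a fixed multiple of $1+\tcov$. For every reversible chain all three terms are necessary, so that for fixed $\delta$ the scheme is optimal up to a constant factor at every such $\vep$. The case of one state is the theorem of Dagum, Karp, Luby and Ross on independent samples.
\end{abstract}

\section{Introduction}

Many quantities computed by simulation are means of variables in $[0,1]$. Examples are the error rate of a communication link, the loss probability of a buffer and the probability of an event under a Gibbs distribution. Such a mean $\mu$ is often small, so one asks for an estimate with relative error less than $\vep$, with probability at least $1-\delta$. Without a positive lower bound on $\mu$, the sample size has to depend on the data.

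For independent samples the problem is well understood. {\it Inverse sampling} continues until the sample sum reaches a threshold. Chen \cite{Chen} proved that any threshold above $\frac{(1+\vep)\ln(2/\delta)}{(1+\vep)\ln(1+\vep)-\vep}$ suffices, and sharper schemes are known for Bernoulli variables \cite{Huber}. Dagum, Karp, Luby and Ross \cite{DKLR} combined inverse sampling with a pilot estimate of the variance $\sigma^2$. Their average sample size is of order $\big(\frac{\sigma^2}{\vep^2\mu^2}+\frac1{\vep\mu}\big)\ln\frac2\delta$, and they showed that this order cannot be improved for any individual distribution.

In the examples above, however, the samples usually come from a Markov chain whose rate of mixing is unknown. Each of the available methods gives something up. Stopping rules based on limit theorems \cite{GW,FG,BGY} reach the prescribed confidence only as $\vep\to0$. Concentration inequalities and the adaptive estimators built on them \cite{Paulin,CHU} need a bound on the mixing or relaxation time as an input. Hsu et al.\ \cite{Hsu} and Wolfer and Kontorovich \cite{WK} obtain fully empirical confidence intervals for stationary probabilities and spectral gaps. They do so by estimating the transition matrix, and their widths are governed by the least visited states. Sethi et al.\ \cite{Sethi} give sequential tests for Markov data that are optimal in the limit of vanishing error probability.

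The closest earlier idea is that an unknown chain with a known state set can be sampled from its stationary distribution by watching it long enough \cite{Aldous,LW,PW}. Propp and Wilson \cite{PW} produce one exact sample in a time of the order of the cover time. Feeding such samples to the algorithm of \cite{DKLR} gives a reliable procedure, but its cost is the {\it product} of the cover time and the sample size for independent data.

In this paper we show that a {\it sum} suffices, and we identify its terms. The sample size suggested by the central limit theorem needs only two corrections. One pays for rare transitions that have not yet been seen, and the other for visiting all states. Our scheme estimates neither the transition matrix nor any measure of mixing. It rests on the following observation. The solution of the Poisson equation is unknown, but a path that visits every state passes through its maximizer and its minimizer. After the first of these visits the sample sum is unlikely to follow a line of too small a slope, and after the second it is unlikely to follow a line of too large a slope. We complement the scheme with lower bounds that hold for each individual chain. For reversible chains and fixed confidence they match the upper bound. To our knowledge, this is the first extension of the optimality theorem of \cite{DKLR} to unknown Markov chains with constants that do not depend on the chain or on the number of states.

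Section 2 contains the scheme and the bounds for general chains. Section 3 treats reversible chains. Section 4 applies the results to a channel with memory, and Section 5 lists what remains open. The proofs are in the Appendices.

We use the following notation. Probability and expectation for the initial state $x$ are $\Pr_x$ and $\E_x$. We write $\osc f=\max f-\min f$, and $\pi(f)$ for the mean of $f$ under $\pi$. The indicator of an event or a state is $\one$, and $\KL$ is relative entropy. The letter $C$ denotes absolute constants, which may change from line to line, and $\asymp$ means equality up to absolute constant factors.

\section{General Inverse Sampling along a Markov Chain}

Let $V$ be a known finite set. A {\it kernel} $Q$ assigns to each $x\in V$ a distribution $Q_x$ on $V\times[0,1]$. We observe an initial state $Z_0$ and then pairs $(Z_1,X_1),(Z_2,X_2),\ldots$, where, given the past, $(Z_t,X_t)$ has distribution $Q_{Z_{t-1}}$. The states $Z_t$ form a Markov chain with some transition matrix $P$. We call $Q$ {\it admissible} if $P$ is irreducible and
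\[
\mu=\sum_{x}\pi(x)\,\E_x[X_1]>0,
\]
where $\pi$ is the stationary distribution of $P$. This covers $X_t=f(Z_t)$ for a function $f:V\to[0,1]$. For $|V|=1$ it is the setting of \cite{Chen,DKLR}.

Let $h$ solve the Poisson equation $h(x)-Ph(x)=\E_x[X_1]-\mu$. It is unique up to an additive constant. Put
\begin{equation}\label{defs}
\sigma^2=\sum_x\pi(x)\,\E_x\big[(X_1-\mu+h(Z_1)-h(x))^2\big],\qquad B=1+\osc h,\qquad
A=\frac{\sigma^2}{\vep^2\mu^2}+\frac{B}{\vep\mu}.
\end{equation}
The number $\sigma^2$ is the variance in the central limit theorem for $X_1+\cdots+X_t$. With $T_z=\min\{t\ge0:Z_t=z\}$, the maximal hitting time and the cover time are
\[
\thit=\max_{x,z}\E_x[T_z],\qquad \tcov=\max_x\E_x\big[\max_zT_z\big].
\]
None of these quantities is known to the observer.

The scheme cuts the trajectory into consecutive blocks. Consider a block of even length $\ell$. Renumber it so that its states are $Z_0,\ldots,Z_\ell$, and let $S_u=X_1+\cdots+X_u$. The block is {\it regular} if

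\smallskip
(a) each of the lists $Z_0,\ldots,Z_{\ell/2}$ and $Z_{\ell/2},\ldots,Z_\ell$ contains every state of $V$, and

\smallskip
(b) its sample sum reaches the threshold
\begin{equation}\label{thr}
\boxed{\;S_\ell\ \ge\ \frac{50}{\vep}\Big(1+\max_{0\le u\le\ell}\Big|S_u-\frac u\ell S_\ell\Big|\Big).\;}
\end{equation}

\noindent Thus the fixed threshold of inverse sampling is replaced by one that grows with the observed deviation of the sum from a straight line. The same deviation is used asymptotically in standardized time series \cite{Schruben} and as a diagnostic in \cite{YM}. For $j=1,2,3,\ldots$ the scheme performs the following stage with $\ell=2^j$.

\begin{enumerate}
\item Observe one pilot block of length $\ell$. If it is not regular, go to the next stage.
\item Otherwise, let $i$ be the number of regular pilot blocks so far, including this one. Observe
$k_i=\big\lceil4\ln\frac{2i(i+1)}{\delta}\big\rceil$ further blocks of length $\ell$. If at least three quarters of them are regular, stop and return a median $\hmu$ of the averages $S_\ell/\ell$ of those that are regular. If not, go to the next stage.
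\end{enumerate}

\noindent The use of a median is standard \cite{JVV}. The pilot blocks keep $i$ bounded on average, which avoids an iterated logarithm in the sample size. Let $\bn$ be the total number of samples.

\begin{theorem}\label{T1}
Let $\vep,\delta\in(0,1)$. For every admissible kernel and every initial state $x$, the following statements hold.

(I) $\Pr_x\{|\hmu-\mu|<\vep\mu\}\ge1-\delta$.

(II) $\E_x[\bn]\le C\,(A+\tcov)\ln\frac2\delta$.
\end{theorem}

See Appendix A for a proof. The number of states affects the bound only through the additive term $\tcov$, which does not depend on $\vep$.

We now ask whether another method could do better. A {\it procedure} is a stopping time $\bn$ together with an estimate $\hmu$ based on the data up to time $\bn$. It may use independent randomization. It is {\it reliable} if $\Pr_x\{\bn<\infty,\ |\hmu-\mu|<\vep\mu\}\ge1-\delta$ for every admissible kernel on $V$ and every $x$. Its {\it cost} at $Q$ is $\max_x\E_x[\bn]$. Let $\Nopt=\Nopt(Q,\vep,\delta)$ be the infimum of the costs at $Q$ of all reliable procedures. A procedure in this infimum may be designed for the particular kernel $Q$, provided that it remains reliable for the others.

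\begin{theorem}\label{T2}
Let $0<\vep\le\frac13$ and $0<\delta\le\frac14$. For every admissible kernel, the following statements hold.

(I) $\Nopt\ge\frac1{1800}A\ln\frac1\delta$, provided that $A\ge1200(1+\thit)$.

(II) $\Nopt\ge(A+\thit)/C$.

(III) $\Nopt\ge\tcov/(2k)$, where $k=\big\lceil\ln(2|V|)/\ln\frac1{2\delta}\big\rceil$.
\end{theorem}

See Appendix B for a proof. Comparing the two theorems gives

\begin{corollary}\label{C1}
Let $0<\vep\le\frac13$ and $0<\delta\le\frac14$. For every admissible kernel, the cost of the scheme is at most $C\ln(|V|/\delta)\,\Nopt$. If $A\ge1200(1+\tcov)$, then the cost is at most $C\Nopt$, and
\[
\Nopt\asymp\Big(\frac{\sigma^2}{\vep^2\mu^2}+\frac{B}{\vep\mu}\Big)\ln\frac1\delta .
\]
\end{corollary}

The condition in the second part holds for any given kernel once $\vep$ is small enough. For $|V|=1$ we have $B=1$ and $\tcov=0$, and we recover the bounds of \cite{DKLR} for small $\vep$.

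\section{Reversible Chains}

For fixed $\delta$, Theorem \ref{T2} leaves a factor of up to $\ln|V|$ in the term $\tcov$. A procedure could conceivably exploit this gap. It is only required to miss each {\it given} state with small probability, so it might stop long before all states have been visited. For reversible chains, which include the Metropolis and random-scan Gibbs samplers, this cannot happen.

\begin{theorem}\label{T3}
Let $0<\vep\le\frac13$ and $0<\delta\le\frac14$. If $Q$ is admissible and $\pi(x)P(x,y)=\pi(y)P(y,x)$ for all $x,y$, then $\Nopt\ge\tcov/C$.
\end{theorem}

See Appendix C for a proof. It alters the chain at one scale after another, so slightly that the changes cannot be detected, until some state is never visited. Together with Theorems \ref{T1} and \ref{T2}, this determines the sample size.

\begin{corollary}\label{C2}
Under the assumptions of Theorem \ref{T3},
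\[
\frac1C\,(A+\tcov)\ \le\ \Nopt\ \le\ C\,(A+\tcov)\ln\frac2\delta .
\]
In particular, for fixed $\delta$ the smallest possible cost has the order
\[
\boxed{\;\frac{\sigma^2}{\vep^2\mu^2}+\frac{B}{\vep\mu}+\tcov\;}
\]
uniformly over all such kernels and all $\vep\le\frac13$, and the scheme of Section 2 attains this order.
\end{corollary}

\section{An Application Example}

Chen \cite{Chen} applied inverse sampling to the bit error rate of a link on which frames are corrupted independently. Suppose instead that the simulated channel has a good and a bad state. After each frame it moves from good to bad with probability $p$ and from bad to good with probability $q$, where $0<p\le q\le\frac12$. The sample is the fraction of wrong bits in a frame. It equals $0$ in the good state. In the bad state it has mean $m>0$ and variance $s^2$, and it is independent of the next state.

A fixed threshold for the sample sum is not reliable here, because for small $q$ a single burst can reach it. Direct calculation gives
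\[
\mu=\frac{pm}{p+q},\qquad B=1+\frac m{p+q},\qquad
\sigma^2=\frac{ps^2}{p+q}+\frac{m^2pq(2-p-q)}{(p+q)^3},\qquad\tcov=\frac1p .
\]
Every irreducible chain with two states is reversible. By Corollary \ref{C2}, at a fixed confidence level the number of frames that must be simulated has the order
\[
\frac1p\Big(\frac{1+qs^2/m^2}{\vep^2}+\frac q{m\vep}\Big).
\]
The scheme attains this order without knowing $p$, $q$, $m$ or $s$.

The gain over exact sampling is clearest when there are many states. Suppose that, unknown to the observer, the states are independent and uniform on $V$, and that $X_t$ indicates whether $Z_{t-1}$ lies in a given half of $V$. The optimal cost at fixed confidence then has the order $\vep^{-2}+|V|\ln|V|$. Combining \cite{PW} with \cite{DKLR} gives the product of these two terms.

\section{Concluding Remarks}

A guarantee of relative precision for a Markov chain mean needs no information about mixing, as long as the states are observed and the finite state set is known. Apart from the cover time, its cost has the same form as for independent samples. The variance is replaced by the asymptotic variance, and the range of the samples by $B$.

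Several questions are not settled here. When $\tcov$ dominates $A$, our bounds differ by a factor $\ln\frac1\delta$, and we have not determined the true dependence on $\delta$. We do not know whether Theorem \ref{T3} holds without reversibility. The lower bounds concern procedures that are reliable for all admissible kernels, and a procedure that may assume reversibility could be cheaper. Finally, the numerical constants of the scheme were chosen to keep the proofs short, and they are too large for efficient use in practice.

\appendix

\section{Proof of Theorem 1}

We first record a standard consequence of the Poisson equation.

\begin{lemma}\label{Lpois}
Let $w:V\to[0,\infty)$, and let $h_w$ solve $h_w-Ph_w=w-\pi(w)$. For every integrable stopping time $T$,
\[
\E_x\Big[\sum_{t<T}w(Z_t)\Big]=\pi(w)\,\E_x[T]+h_w(x)-\E_x[h_w(Z_T)].
\]
Moreover, $\osc h_w\le\pi(w)\,\thit$.
\end{lemma}

\begin{proof}
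The process $h_w(Z_t)+\sum_{s<t}(w(Z_s)-\pi(w))$ is a martingale with bounded increments, which gives the identity. With $T=T_y$ the left side is nonnegative, so $h_w(y)-h_w(x)\le\pi(w)\E_x[T_y]$.
\end{proof}

Put
\[
D_t=X_t-\mu+h(Z_t)-h(Z_{t-1}),\qquad M_t=\sum_{s\le t}D_s=S_t-\mu t+h(Z_t)-h(Z_0),\qquad v(x)=\E_x[D_1^2].
\]
Then $M$ is a martingale, $|D_t|\le B$ and $\pi(v)=\sigma^2$. Fix a maximizer $z^+$ and a minimizer $z^-$ of $h$. We use Ville's inequality: a nonnegative supermartingale that starts at $a$ ever reaches $b$ with probability at most $a/b$.

\begin{lemma}\label{Lext}
If $Z_0=z^+$, put $G_t=\mu t-S_t$ and $\kappa=1$. If $Z_0=z^-$, put $G_t=S_t-\mu t$ and $\kappa=\mu$. In either case, for $a\ge\kappa$ and $b>0$,
\[
\Pr\Big\{\text{for some }t,\ \ \min_{s\le t}G_s\ge\kappa-a\ \text{ and }\ a+G_t+|h(Z_t)-h(Z_0)|\ge b\Big\}\le\frac ab .
\]
\end{lemma}

\begin{proof}
Because $Z_0$ is an extreme point of $h$, the process $a+G_t+|h(Z_t)-h(Z_0)|$ equals $a-M_t$ in the first case and $a+M_t$ in the second. Stop it when $G$ first falls below $\kappa-a$. Since $G$ falls by at most $\kappa$ in one step, the stopped martingale is nonnegative. Apply Ville's inequality.
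\end{proof}

The next three lemmas concern one block of even length $\ell$ with an arbitrary initial state. Write $\eta=\vep/50$ and $r=\eta\mu\ell$. In a regular block we have $\eta S_\ell\ge1$, and
\begin{equation}\label{tube}
\Big|S_{u+t}-S_u-\frac t\ell S_\ell\Big|\le2\eta S_\ell-2\qquad(0\le u\le u+t\le\ell).
\end{equation}

\begin{lemma}\label{Lacc}
For $\rho>0$, each of the events $\{\text{regular},\ S_\ell\le\mu\ell-\rho\}$ and $\{\text{regular},\ S_\ell\ge\mu\ell+\rho\}$ has probability at most $5r/\rho$.
\end{lemma}

\begin{proof}
On the first event, $r\ge\eta S_\ell\ge1$, and the first visit to $z^+$ occurs at a time $u\le\ell/2$. Restart the chain at that time. By (\ref{tube}),
\[
G_t=\mu t-(S_{u+t}-S_u)\ge\frac{\rho t}\ell-2r+2\qquad(0\le t\le\ell-u).
\]
Lemma \ref{Lext} with $a=2r$ and $b=\rho/2$ bounds the probability by $4r/\rho$.

On the second event, $\eta\ell\ge\eta S_\ell\ge1$, so $r\ge\mu$. Restart the chain at the first visit $u\le\ell/2$ to $z^-$, and put $G_t=S_{u+t}-S_u-\mu t$. If $t+1<2\eta\ell$, then $G_t\ge-\mu t>\mu-2r$. If $t+1\ge2\eta\ell$, then (\ref{tube}) and $S_\ell\le\ell$ give
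\[
S_{u+t}-S_u\ge\frac{S_\ell}\ell(t+1-2\eta\ell),\qquad\text{so}\qquad G_t\ge\mu-2r+\frac\rho\ell(t+1-2\eta\ell).
\]
Thus $G_t\ge\mu-2r$ for all $t\le\ell-u$, and $2r+G_{\ell-u}\ge\rho(\frac12-2\eta)\ge0.46\rho$. Lemma \ref{Lext} with $a=2r$ and $b=0.46\rho$ completes the proof.
\end{proof}

\begin{lemma}\label{Lshort}
A block is regular with probability at most $26\,\big(4\ell/(A+\tcov)\big)^{1/6}$.
\end{lemma}

\begin{proof}
Suppose first that $\tcov\ge A$. Let $y$ minimize the probability $p$ of visiting all states within $\ell$ steps from $y$. Repeated trials show that $p\,\tcov\le\ell$. Under condition (a) the chain visits $y$ and then visits all states within $\ell$ further steps. So (a) has probability at most $\min(1,\ell/\tcov)$, which gives the claim in this case.

It remains to prove the bound $26(2\ell/A)^{1/6}$, and we may assume $\ell\le A/2$. For $R>0$, let $F_R$ be the event that (a) holds and $1+\max_{u\le\ell}|S_u-\mu u|\le R$. It is empty if $R<1$. We bound its probability in two ways.

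On $F_R$ the chain visits $z^+$ in the first half and $z^-$ in the second half. After the first visit to $z^+$ we have $G_t\ge2-2R$ until the end of the block. Lemma \ref{Lext} with $a=2R$ and $b=B$ gives
\begin{equation}\label{F1}
\Pr(F_R)\le2R/B .
\end{equation}

Next let $\sigma>0$, $y>0$ and $\Sigma=\sum_{t<\ell}v(Z_t)$. On $F_R$ we have $\max_{t\le\ell}|M_t|\le R+B$. Stop the martingale $M_t^2-\sum_{s<t}v(Z_s)$ when $|M|$ first exceeds $R+B$. Markov's inequality then gives $\Pr(F_R,\ \Sigma\ge y)\le(R+2B)^2/y$. To treat $\Sigma<y$, restart the chain at its first visit to a maximizer of $h_v$, and consider the martingale
\[
y+h_v(Z_0)-h_v(Z_t)+\sigma^2t-\sum_{s<t}v(Z_s).
\]
Stop it at the first $t$ with $\sum_{s\le t}v(Z_s)\ge y$. Up to that time it is at least $\sigma^2t$. If (a) holds and $\Sigma<y$, it runs for at least $\ell/2$ steps. Hence $\Pr(F_R,\ \Sigma<y)\le2y/(\sigma^2\ell)$. The choice $y=(R+2B)\sigma\sqrt\ell$ yields
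\begin{equation}\label{F2}
\Pr(F_R)\le\frac{3(R+2B)}{\sigma\sqrt\ell}.
\end{equation}

Put $\Theta=B+\sigma\sqrt\ell$. We claim that $\Pr(F_R)\le9\sqrt{R/\Theta}$. This is trivial if $R>\Theta/16$. Otherwise, if $B\ge\sqrt{R\Theta}$, it follows from (\ref{F1}). If $B<\sqrt{R\Theta}\le\Theta/4$, then $\sigma\sqrt\ell\ge3\Theta/4$ and it follows from (\ref{F2}).

Let $\rho\ge r$. A regular block with $|S_\ell-\mu\ell|<\rho$ satisfies $1+\max_u|S_u-\mu u|\le\eta S_\ell+\rho\le3\rho$. By Lemma \ref{Lacc}, a block is therefore regular with probability at most $10r/\rho+9\sqrt{3\rho/\Theta}$. One of the two terms of $A$ is at least $A/2$, so
\[
\frac r\Theta\le\min\Big\{\frac{\vep\mu\ell}B,\ \frac{\vep\mu\sqrt\ell}\sigma\Big\}\le\sqrt{\frac{2\ell}A}\le1 .
\]
Taking $\rho=r^{2/3}\Theta^{1/3}$ gives the bound $26(r/\Theta)^{1/3}\le26(2\ell/A)^{1/6}$.
\end{proof}

\begin{lemma}\label{Llong}
There is an absolute constant $C_0\ge2$ such that a block of length $\ell\ge C_0(A+\tcov)$ is regular with probability at least $0.99$.
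\end{lemma}

\begin{proof}
By Markov's inequality, (a) fails with probability at most $4\tcov/\ell$. By Lemma \ref{Lpois}, $\E[M_\ell^2]\le\sigma^2(\ell+\thit)\le2\sigma^2\ell$. Kolmogorov's inequality shows that $\max_{t\le\ell}|M_t|>r/8$ has probability at most $128\sigma^2\ell/r^2\le CA/\ell$. If $C_0\ge400$, then $1\le B\le r/8$. When $\max_{t\le\ell}|M_t|\le r/8$, we thus have $|S_u-\mu u|\le r/4$ for all $u\le\ell$, and
\[
1+\max_u\Big|S_u-\frac u\ell S_\ell\Big|\le\frac{5r}8\le r-\frac{\eta r}4\le\eta S_\ell .
\]
This is (b).
\end{proof}

\subsection{Proof of (I)}

Take $\rho=\vep\mu\ell$ in Lemma \ref{Lacc}. Given the past, a block is regular with average at least $(1+\vep)\mu$ with probability at most $1/10$. Suppose that the scheme stops at the $i$-th execution of step 2 and that $\hmu\ge(1+\vep)\mu$. Then at least $3k_i/8$ of the $k_i$ blocks are of this kind. Their number is stochastically dominated by a binomial variable with parameters $k_i$ and $1/10$. Since $\frac38\ln\frac{15}4+\frac58\ln\frac{25}{36}>\frac14$, the Chernoff bound shows that this has probability at most
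\[
e^{-k_i/4}\le\frac{\delta}{2i(i+1)}.
\]
The same bound holds for $\hmu\le(1-\vep)\mu$. Summing over $i$ and the two sides gives $\delta$. The scheme stops almost surely by (II).

\subsection{Proof of (II)}

Let $j_0$ be the least $j$ with $2^j\ge C_0(A+\tcov)$. Let $I$ be the number of regular pilot blocks before stage $j_0$. By Lemma \ref{Lshort}, $\E[I]$ is bounded by a geometric sum, so $\E[I]\le C$. Since $1+k_i\le2+4\ln\frac2\delta+4i$, the stages before $j_0$ use at most $2^{j_0}(2+4\ln\frac2\delta+4I)$ samples.

Consider a stage $j\ge j_0$. By Lemma \ref{Llong}, given the past, its pilot block is irregular with probability at most $0.01$. By Markov's inequality, more than a quarter of its further blocks are irregular with probability at most $0.04$. Hence, given the stages before $j_0$, stage $j_0+n$ is reached with probability at most $20^{-n}$. It uses at most $2^{j_0+n}(2+4\ln\frac2\delta+4(I+n+1))$ samples. Summation gives $\E[\bn]\le C2^{j_0}\ln\frac2\delta$, and $2^{j_0}\le2C_0(A+\tcov)$. \hfill$\Box$

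\section{Proof of Theorem 2}

Fix a reliable procedure. Let $\mathscr N$ be its cost at $Q$, which we may assume to be finite.

\begin{lemma}\label{Ltrap}
For every kernel $Q^\circ$ on $V$, admissible or not, every initial state and every $z\in V$,
\[
{\Pr}^\circ\{\bn<\infty,\ \bn\le T_z\}\le2\delta .
\]
\end{lemma}

\begin{proof}
For $y\in\{\frac14,1\}$, let $U_y$ be the distribution of a uniform state paired with the sample $y$. For small $\alpha>0$ define a kernel as follows. At $x\ne z$ use $(1-\alpha)Q^\circ_x+\alpha U_y$. At $z$ produce $(z,y)$ with probability $1-\alpha^2$, and use $U_y$ otherwise. This kernel is admissible. As $\alpha\to0$ its stationary distribution concentrates on $z$, so its mean tends to $y$. For small $\alpha$, an estimate below $\frac12$ is therefore wrong when $y=1$, and an estimate of at least $\frac12$ is wrong when $y=\frac14$. Up to time $\min(t,T_z)$, the law of the data is within total variation distance $t\alpha$ of its law under $Q^\circ$. Hence ${\Pr}^\circ\{\bn\le\min(t,T_z)\}\le2\delta+2t\alpha$. Let $\alpha\to0$ and then $t\to\infty$.
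\end{proof}

The next lemma is the usual change of measure, as in \cite{DKLR} and, for Markov chains, \cite{Sethi}.

\begin{lemma}\label{LKL}
Let $Q'$ be admissible with mean $\mu'$, where $|\mu'-\mu|\ge3\vep\mu$. Suppose that $w(x)=\KL(Q_x\|Q'_x)$ is finite for all $x$. Then $\pi(w)\,\mathscr N\ge\frac13\ln\frac1\delta$.
\end{lemma}

\begin{proof}
Since $\vep\le\frac13$, no estimate has relative error less than $\vep$ for both $\mu$ and $\mu'$. So the event that the procedure stops with an estimate accurate for $\mu$ has probability at least $1-\delta$ under $Q$, and at most $\delta$ under $Q'$. By the chain rule and the data processing inequality,
\[
\E_x\Big[\sum_{t<\bn}w(Z_t)\Big]\ge(1-2\delta)\ln\frac{1-\delta}\delta\ge\frac13\ln\frac1\delta .
\]
Let $x$ minimize $h_w$. By Lemma \ref{Lpois}, the left side is at most $\pi(w)\E_x[\bn]$.
\end{proof}

\subsection{Proof of (I)}

Write $A_1=B/(\vep\mu)$ and $A_2=\sigma^2/(\vep\mu)^2$. Keep $D_1=X_1-\mu+h(Z_1)-h(Z_0)$ as defined from $Q$. For any admissible $Q'$, stationarity of $\pi'$ gives
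\begin{equation}\label{shift}
\mu'-\mu=\sum_x\pi'(x)\,\E'_x[D_1].
\end{equation}

{\it Case 1: $A_1\ge A/25$.} Put $p=12/A_1$. Then $p(1+\thit)\le\frac14$. Let $Q^+$ produce the pair $(z^+,1)$ with probability $p$ and follow $Q$ otherwise. Define $Q^-$ in the same way with the pair $(z^-,0)$. Both kernels are admissible, and (\ref{shift}) gives
\[
\mu^+-\mu^-=p\,\big(B-\pi^+(h)+\pi^-(h)\big).
\]
Let $f=h-\min h$. Then
\[
\pi^\pm(f)-\pi(f)=\pi^\pm\big((P^\pm-P)h_f\big),
\]
and by Lemma \ref{Lpois} this is at most $p\osc h_f\le pB\thit\le B/4$ in absolute value. Hence $\mu^+-\mu^-\ge pB/2=6\vep\mu$, and one of $\mu^\pm$ differs from $\mu$ by at least $3\vep\mu$. Also $\KL(Q_x\|Q_x^\pm)\le-\ln(1-p)\le2p\le600/A$. Lemma \ref{LKL} gives the claim.

{\it Case 2: $A_1<A/25$.} Put $\theta=12\vep\mu/\sigma^2$. Then
\[
\theta B=12A_1/A_2\le\tfrac12,\qquad\theta^2\sigma^2=144/A_2\le150/A,\qquad\theta^2\sigma^2\thit\le1 .
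\]
Let $Q'_x$ have density $1+\theta D_1$ with respect to $Q_x$. This kernel is admissible, and both $\KL(Q_x\|Q'_x)$ and $\KL(Q'_x\|Q_x)$ are at most $\theta^2v(x)$. By (\ref{shift}), $\mu'-\mu=\theta\pi'(v)$.

To bound $\pi'(v)$ from below, let $u=1+\theta^2(\max h_v-h_v)$. By Lemma \ref{Lpois}, $1\le u\le2$. Since $Pu=u+\theta^2(v-\sigma^2)$, we have $\ln(Pu/u)\le\theta^2(v-\sigma^2/2)$. The variational inequality for relative entropy gives
\[
\E'_x[\ln u(Z_1)]-\ln u(x)\le\KL(Q'_x\|Q_x)+\ln\frac{Pu(x)}{u(x)}\le\theta^2\Big(2v(x)-\frac{\sigma^2}2\Big).
\]
The left side has mean zero under $\pi'$. Hence $\pi'(v)\ge\sigma^2/4$ and $\mu'-\mu\ge3\vep\mu$. Lemma \ref{LKL} applies with $\pi(w)\le\theta^2\sigma^2\le150/A$ and gives the claim.

\subsection{Proof of (II) and (III)}

Choose $x,z$ with $\E_x[T_z]=\thit$. By the strong Markov property and Lemma \ref{Ltrap},
\[
\thit\le\E_x[\bn]+{\Pr}_x\{\bn<T_z\}\,\thit\le\mathscr N+\tfrac12\thit .
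\]
Lemma \ref{Ltrap} also shows that $\bn=0$ has probability at most $\frac12$, so $\mathscr N\ge\frac12$. Thus $\mathscr N\ge(1+\thit)/4$. This proves (II) if $A<1200(1+\thit)$. Otherwise combine it with (I).

For (III), run the procedure $k$ times in succession along one trajectory. By Lemma \ref{Ltrap}, a given state is missed by all runs with probability at most $(2\delta)^k\le1/(2|V|)$. So all states are visited with probability at least $\frac12$, from any initial state. Hence $\tcov\le k\mathscr N+\tcov/2$. \hfill$\Box$

\section{Proof of Theorem 3}

We may assume $|V|\ge2$. Fix a reliable procedure with finite cost $\mathscr N$ at $Q$, and an initial state $o$.

A {\it network} is a symmetric function $c:V\times V\to[0,\infty)$. We write
\[
c(x)=\sum_yc(x,y),\qquad P_c(x,y)=\frac{c(x,y)}{c(x)},\qquad\En_c(f)=\frac12\sum_{x,y}c(x,y)(f(x)-f(y))^2 .
\]
Let $R_c$ be the effective resistance and $d_c=\sqrt{R_c}$. We use the standard facts on networks in \cite{LP}. The given chain corresponds to $c_0(x,y)=\pi(x)P(x,y)$, and $R_{c_0}$ is its commute time. Put $d=d_{c_0}$. Diameters and closed balls $\mathcal B(x,s)$ refer to $d$. In particular, $\thit\le(\diam V)^2\le2\thit$.

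All networks below vanish where $c_0$ does. Under $\Pr_c$ the states start at $o$ and move according to $P_c$. Given a transition, the sample has the same conditional law as under $Q$. Likelihood ratios therefore depend on the states alone. Let $N_t(z)$ be the number of times $s<t$ with $Z_s=z$.

\subsection{Separated sets}

Let $m_k=2^{2^{k+1}}$. For $J\subseteq V$, let $s(J)$ be the least distance between two of its points. For nonempty $H\subseteq V$, define $\Phi_j(H)=0$ if $|H|<m_j$, and otherwise, by downward recursion on $j$,
\begin{equation}\label{Phi}
\Phi_j(H)=\max_{k\ge j}\ \max_{J\subseteq H,\ |J|=m_k}\Big\{2^{k/2}s(J)+\min_{a\in J}\Phi_{k+1}\big(H\cap\mathcal B(a,s(J)/4000)\big)\Big\}.
\end{equation}
This is increasing in $H$ and decreasing in $j$.

\begin{lemma}\label{Ltree}
For every $j$ there is a constant $C_j$, depending only on $j$, such that $\sqrt{\tcov}\le C_j(\Phi_j(V)+\diam V)$.
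\end{lemma}

\begin{proof}
We use two published results on Talagrand's functional $\gamma_2$. Ding, Lee and Peres \cite[Theorem 1.9]{DLP} proved that $\tcov\asymp\gamma_2(V,d)^2$ for every finite irreducible reversible chain. Talagrand \cite[Theorem 2.3.16]{Tal} proved the following. Let $r\ge4$, and let $F_0\ge F_1\ge\cdots$ be nonnegative increasing set functions. Suppose that
\[
F_k\Big(\bigcup_iH_i\Big)\ge\tfrac12\,2^{k/2}b+\min_iF_{k+1}(H_i)
\]
whenever $H_1,\ldots,H_{m_k}$ are nonempty subsets of balls of radius $b/r$ whose centers are at mutual distance at least $b$. Then $\gamma_2(V,d)\le Cr(F_0(V)+\diam V)$.

Take $r=16000$ and $F_k=\Phi_k$. Given such sets, form $J$ by choosing one point $a_i$ from each $H_i$. Then $s(J)\ge b/2$ and $H_i\subseteq\mathcal B(a_i,2b/r)\subseteq\mathcal B(a_i,s(J)/4000)$, so the hypothesis follows from (\ref{Phi}). Finally, (\ref{Phi}) gives $\Phi_k(V)\le\Phi_{k+1}(V)+2^{k/2}\diam V$, which allows us to pass from $\Phi_0$ to $\Phi_j$.
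\end{proof}

\subsection{Changes of measure}

\begin{lemma}\label{Lline}
Let $c$ be connected, $a\ne x$, $0<\vartheta\le1$ and $b>0$. Put $L_t(z)=N_t(z)/c(z)$. Then
\[
{\Pr}_c\{L_t(a)>(1+\vartheta)(L_t(x)+b)\text{ for some }t\}\le2\exp(-\vartheta b/R_c(a,x)).
\]
\end{lemma}

\begin{proof}
Write $R=R_c(a,x)$. Let $f(z)$ be the probability of hitting $a$ before $x$ from $z$, and put $u=1+\vartheta f$. Then $P_cu=u$ outside $\{a,x\}$, while $P_cu(a)=u(a)-\vartheta/(c(a)R)$ and $P_cu(x)=u(x)+\vartheta/(c(x)R)$. The martingale
\[
\prod_{s<t}\frac{u(Z_{s+1})}{P_cu(Z_s)}=\frac{u(Z_t)}{u(Z_0)}\prod_{s<t}\frac{u(Z_s)}{P_cu(Z_s)}
\]
is therefore at least $\frac12\exp\big(\frac\vartheta R\big(\frac{L_t(a)}{1+\vartheta}-L_t(x)\big)\big)$. Apply Ville's inequality.
\end{proof}

Fix an integer $\nu\ge1$, and let $\tau$ be the time of the $\nu$-th return to $o$. Let $c$ be a connected network, $J\subseteq V$ and $a\in J$. Let $g_a(z)$ be the $P_c$-probability that the first state of $J$ visited from $z$ is $a$. Put
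\[
\alpha_a=\En_c(g_a)=c(a)(1-P_cg_a(a)),\qquad\psi_a=\min\{1,\max\{0,4g_a-2\}\}.
\]
Since $\sum_ag_a=1$, the functions $\psi_a$ have disjoint supports. Given $\theta\in(0,1]$, let $u_a$ be a positive multiple of $1-\theta\psi_a$, and define
\[
c_a(z,w)=c(z,w)\,u_a(z)\,u_a(w).
\]
Then $c_a(z)=c(z)u_a(z)P_cu_a(z)$. If $c_a(o)>0$, the likelihood ratio of $\Pr_{c_a}$ with respect to $\Pr_c$ is the martingale
\[
\Lambda_a(t)=\prod_{s<t}\frac{u_a(Z_{s+1})}{P_cu_a(Z_s)},
\]
which stays at $0$ once it vanishes. The time $\tau$ is finite under both laws. The next lemma is a second moment bound of the kind used in detection problems, as in \cite{ACHZ}.

\begin{lemma}\label{Lmix}
Let $I\subseteq J$ with $c_a(o)>0$ for $a\in I$, and let $T\le\tau$ be a stopping time. Let $E$ and $G_a$, $a\in I$, be events determined at time $T$. Suppose that $\Pr_{c_a}(G_a)\ge1-\zeta$ and $\E_c[\Lambda_a(T)^2\one_{G_a}]\le K$ for all $a\in I$. Then
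\[
{\Pr}_c(E)\le\max_{a\in I}{\Pr}_{c_a}(E\cap G_a)+\sqrt{K/|I|+2\zeta}.
\]
\end{lemma}

\begin{proof}
For $a\ne b$ we have $\psi_a\psi_b=0$, and hence $P_c(u_au_b)\le P_cu_a\cdot P_cu_b$. So $\Lambda_a\Lambda_b$ is a supermartingale, and $\E_c[\Lambda_a(T)\Lambda_b(T)]\le1$. The average $Y=|I|^{-1}\sum_a\Lambda_a(T)\one_{G_a}$ thus satisfies $\E_c[Y^2]\le1+K/|I|$ and $\E_c[Y]\ge1-\zeta$. It follows that $\E_c[(Y-1)^2]\le K/|I|+2\zeta$. Finally, $\Pr_c(E)\le\E_c[Y\one_E]+\E_c|Y-1|$.
\end{proof}

\begin{lemma}\label{Lsec}
Let $\theta\le1/200$ and $\beta=400\theta^2$. Under $\Pr_c$, the process
\[
\Lambda_a(t)^2\exp\big(-\beta g_a(Z_t)^2-2\beta\alpha_aN_t(a)/c(a)\big)
\]
is a supermartingale.
\end{lemma}

\begin{proof}
Fix $z$, and let $w$ have distribution $P_c(z,\cdot)$. Put $\bar g=P_cg_a(z)$, $\Delta=g_a(w)-\bar g$ and $\xi=u_a(w)/P_cu_a(z)-1$. Both $\Delta$ and $\xi$ have mean zero. As $\psi_a$ is a $4$-Lipschitz function of $g_a$, we have $\E[\xi^2]\le17\theta^2\E[\Delta^2]$. The variable $Y=2\xi-2\beta\bar g\Delta-\beta\Delta^2$ satisfies
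\[
|Y|\le1,\qquad\E[Y]=-\beta\E[\Delta^2],\qquad\E[Y^2]\le(204\theta^2+15\beta^2)\E[\Delta^2]\le\beta\E[\Delta^2].
\]
Since $e^Y\le1+Y+Y^2$, we get $\E[e^Y]\le1$. Together with $(1+\xi)^2\le e^{2\xi}$, this gives
\[
\E\big[(1+\xi)^2e^{-\beta g_a(w)^2}\big]\le e^{-\beta\bar g^2}.
\]
It remains to note that $g_a(z)^2-\bar g^2$ vanishes outside $J$, is at most $0$ on $J\setminus\{a\}$, and is at most $2\alpha_a/c(a)$ at $a$.
\end{proof}

\subsection{Induction over scales}

Define
\[
b_j=\frac1{4\cdot10^5}\prod_{i\ge j}\big(1+2^{-i/4}\big)^{-1},\qquad
\omega_j=\Big(2m_j^{-1/2}+4\exp(-2^{j/2-1})\Big)^{1/2}.
\]
Fix an absolute constant $j_0\ge10$ with $\sum_{j\ge j_0}\omega_j\le\frac18$. Let $c$ be a connected network, $x\in H\subseteq V$ and $\lambda>0$. We call $(c,H,x,\lambda)$ {\it $j$-feasible} if

\smallskip
(i) $\dfrac1{d(y,y')}\le\dfrac1{d_c(y,y')}\le\dfrac1{d(y,y')}+\dfrac1{\diam H}$ for all distinct $y,y'\in H$;

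\smallskip
(ii) $\nu\le\lambda c(o)$ and $(\diam H)^2\le2^{-j}\lambda$;

\smallskip
(iii) $\sqrt\lambda\le b_j\Phi_j(H)$.

\smallskip
\noindent Here $\lambda$ is a budget for the normalized number of visits to $x$.

\begin{lemma}\label{Lind}
If $j\ge j_0$ and $(c,H,x,\lambda)$ is $j$-feasible, then
\[
p(c,x,\lambda):={\Pr}_c\{\bn\le\tau,\ N_{\bn}(x)\le\lambda c(x)\}\le2\delta+\frac18+\sum_{i\ge j}\omega_i .
\]
\end{lemma}

\begin{proof}
We use downward induction on $j$. If $m_j>|V|$, then (iii) cannot hold and there is nothing to prove.

Let $k\ge j$ and $J$ attain the maximum in (\ref{Phi}). Put $s=s(J)$, $m=m_k$ and $H_a=H\cap\mathcal B(a,s/4000)$. By (i), distinct points of $J$ are at resistance at least $s^2/4$ in $c$. As in \cite{DLP}, we apply Foster's theorem: in a connected network with $m$ vertices, the sum over all edges of conductance times effective resistance is $m-1$. The reduction of $c$ to $J$ preserves effective resistances, and in it the total conductance from $a$ to the other vertices is $\alpha_a$. Hence $\sum_a\alpha_a\le8m/s^2$. Let $I$ consist of those $a\in J$ for which
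\[
\alpha_a\le32/s^2,\qquad\psi_a(o)=\psi_a(x)=0,\qquad P_c\psi_a(o)\le\tfrac12 .
\]
The first condition excludes at most $m/4$ points, and the others exclude at most three in total. So $|I|\ge m/2$.

\medskip
{\it Case 1: $2^{k/2}s\ge1000\sqrt\lambda$.} We remove a state altogether. Take $\theta=1$ and $u_a=1-\psi_a$ for $a\in I$. Then $c_a(o)\ge c(o)/2$, and under $\Pr_{c_a}$ the state $a$ is never visited. Extend the kernel arbitrarily to the states that cannot be reached. Lemma \ref{Ltrap} gives $\Pr_{c_a}\{\bn\le\tau\}\le2\delta$.

Let $U$ be the component of $o$ in $c_a$. Under $\Pr_{c_a}$, a transition $(z,w)$ within $U$ occurs on average $\nu c_a(z,w)/c_a(o)$ times up to time $\tau$. By the symmetry of $c_a$ and the inequality $\ln y\le y-1$,
\begin{align*}
\E_{c_a}[\ln\Lambda_a(\tau)]&=\frac\nu{c_a(o)}\sum_{z\in U}c_a(z)\ln\frac{u_a(z)}{P_cu_a(z)}\\
&\le\frac\nu{c_a(o)}\sum_{z\in U}c(z)u_a(z)\big(u_a(z)-P_cu_a(z)\big)=\frac\nu{c_a(o)}\En_c(u_a\one_U).
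\end{align*}
The last equality holds because $u_a$ vanishes at every $c$-neighbor of $U$ outside $U$. For the same reason $\En_c(u_a\one_U)\le\En_c(u_a)\le16\alpha_a$. By (ii), the expectation is thus at most $1024\lambda/s^2\le1024\cdot10^{-6}\,2^k$.

The negative part of $\ln\Lambda_a(\tau)$ has $\Pr_{c_a}$-mean at most $1$, and $\ln\sqrt m\ge2^{k-1}$. By Markov's inequality, $G_a=\{\Lambda_a(\tau)\le\sqrt m\}$ has $\Pr_{c_a}$-probability at least $1-\zeta$, where $\zeta=2048\cdot10^{-6}+2^{1-k}$. Apply Lemma \ref{Lmix} with $T=\tau$ and $K=\sqrt m$. Since $k\ge10$,
\[
p(c,x,\lambda)\le{\Pr}_c\{\bn\le\tau\}\le2\delta+\sqrt{2m^{-1/2}+2\zeta}\le2\delta+\tfrac18 .
\]

\medskip
{\it Case 2: $2^{k/2}s<1000\sqrt\lambda$.} We make one cluster $H_a$ slightly rarer and pass to it. For $a\in I$, put
\[
\theta=\frac{2^{k/2}s}{2\cdot10^5\sqrt\lambda}<\frac1{200},\qquad u_a=\frac{1-\theta\psi_a}{1-\theta},\qquad\lambda'=(1+2^{-j/4})^2(1-\theta)\lambda .
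\]
Then $1\le u_a\le1/(1-\theta)$, with $u_a=1$ on $\{g_a\ge\frac34\}$ and $u_a=1/(1-\theta)$ at $o$ and $x$. Therefore
\begin{equation}\label{mass}
c_a\ge c,\qquad c_a(o)\ge\frac{c(o)}{1-\theta},\qquad c_a(x)\ge\frac{c(x)}{1-\theta},\qquad c_a(a)\le\frac{c(a)}{1-\theta}.
\end{equation}
We check that $(c_a,H_a,a,\lambda')$ is $(k+1)$-feasible.

For (i), Rayleigh monotonicity gives $d_{c_a}\le d_c\le d$ on $H$. For $y\in H_a$ we have $1-g_a(y)\le\sqrt{\alpha_a}\,d_c(a,y)\le\frac18$. So $\chi=\min\{1,\max\{0,8g_a-6\}\}$ equals $1$ on $H_a$, and it vanishes wherever $u_a>1$. Let $y,y'\in H_a$ be distinct, and let $f$ be the voltage in $c$ with $f(y)=1$ and $f(y')=0$. Write $\nabla$ for the difference along an edge. On an edge with $u_a=1$ at both ends, $c_a=c$ and $|\nabla(f\chi)|\le|\nabla f|+|\nabla\chi|$. On any other edge, $c_a\le2c$ and $\chi$ vanishes at one end, so $|\nabla(f\chi)|\le|\nabla\chi|$. The Dirichlet principle and Minkowski's inequality give
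\[
\frac1{d_{c_a}(y,y')}\le\sqrt{\En_{c_a}(f\chi)}\le\sqrt{\En_c(f)}+2\sqrt{\En_c(\chi)}\le\frac1{d_c(y,y')}+16\sqrt{\alpha_a}\le\frac1{d(y,y')}+\frac{92}s ,
\]
where we used $\diam H\ge s$. This proves (i), because $\diam H_a\le s/2000$.

For (ii), (\ref{mass}) gives $\nu\le\lambda'c_a(o)$. Also $(\diam H_a)^2\le2^{-k}\lambda/4\le2^{-k-1}\lambda'$.

For (iii), note that $\theta\sqrt\lambda/2\ge b_j2^{k/2}s$. By the choice of $k$ and $J$,
\[
\sqrt{\lambda'}\le(1+2^{-j/4})\Big(\sqrt\lambda-\frac{\theta\sqrt\lambda}2\Big)\le b_{j+1}\big(\Phi_j(H)-2^{k/2}s\big)\le b_{k+1}\Phi_{k+1}(H_a).
\]

Now let $T$ be the minimum of $\bn$, $\tau$ and the first $t$ with $N_{t+1}(x)>\lambda c(x)$. This is a stopping time, $N_T(x)\le\lambda c(x)$, and $E=\{T=\bn\}$ is the event that defines $p(c,x,\lambda)$. Let $G_a=\{N_T(a)\le\lambda'c_a(a)\}$.

By (\ref{mass}), $N_T(x)/c_a(x)\le(1-\theta)\lambda$. Moreover $a\ne x$, and $R_{c_a}(a,x)\le(\diam H)^2\le2^{-j}\lambda$. Lemma \ref{Lline} for the network $c_a$, with $\vartheta=2^{-j/4}$ and $b=\vartheta(1-\theta)\lambda$, gives
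\[
{\Pr}_{c_a}(G_a)\ge1-2\exp(-2^{j/2-1}).
\]
On $G_a$ we have $N_T(a)/c(a)\le4\lambda$ by (\ref{mass}). So Lemma \ref{Lsec} gives
\[
\E_c[\Lambda_a(T)^2\one_{G_a}]\le\exp(\beta+8\beta\alpha_a\lambda)\le\exp\big(0.01+10^{-5}\,2^k\big)\le\sqrt m .
\]
Since $\Pr_{c_a}(E\cap G_a)\le p(c_a,a,\lambda')$, Lemma \ref{Lmix} yields
\[
p(c,x,\lambda)\le\max_{a\in I}p(c_a,a,\lambda')+\omega_j .
\]
The induction hypothesis at $k+1>j$ completes the proof.
\end{proof}

\subsection{Completion of the proof}

Put $\Gamma=b_{j_0}^2\Phi_{j_0}(V)^2$. By Theorem \ref{T2}(II), $(\diam V)^2\le C\mathscr N$. In view of Lemma \ref{Ltree}, it suffices to show that $\Gamma\le C\mathscr N$. This is clear if $\Gamma\le2^{j_0+1}(\diam V)^2$, so assume the contrary.

Let $\nu=\lfloor\pi(o)\Gamma\rfloor$ and $\lambda=\nu/\pi(o)$. The resistance between $o$ and any other state is at least $1/\pi(o)$, so $1/\pi(o)\le(\diam V)^2$. Hence
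\[
\Gamma\ge\lambda\ge\Gamma/2\ge2^{j_0}(\diam V)^2,
\]
and $(c_0,V,o,\lambda)$ is $j_0$-feasible. Since $N_\tau(o)=\nu=\lambda c_0(o)$, Lemma \ref{Lind} gives $\Pr_o\{\bn\le\tau\}\le2\delta+\frac14\le\frac34$. Therefore $\E_o[N_{\bn}(o)]\ge\nu/4$. On the other hand, Lemma \ref{Lpois} with $w=\one_o$ gives $\E_o[N_{\bn}(o)]\le\pi(o)(\mathscr N+\thit)$. Thus
\[
\mathscr N\ge\frac\lambda4-\thit\ge\frac\lambda8\ge\frac\Gamma{16}.
\]
This proves Theorem \ref{T3}. \hfill$\Box$

\begin{thebibliography}{99}

\bibitem{Aldous} D. Aldous, ``On simulating a Markov chain stationary distribution when transition probabilities are unknown,'' in {\it Discrete Probability and Algorithms}, Springer, 1995.

\bibitem{ACHZ} E. Arias-Castro, E. J. Cand\`es, H. Helgason and O. Zeitouni, ``Searching for a trail of evidence in a maze,'' {\it Ann. Statist.}, vol. 36, 2008.

\bibitem{BGY} J. Blanchet, P. Glynn and W. Yang, ``Extending subsampling to sequential stopping,'' arXiv:2609.00717, 2026.

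\bibitem{Chen} X. Chen, ``Inverse sampling for nonasymptotic sequential estimation of bounded variable means,'' arXiv:0711.2801, 2007.

\bibitem{CHU} C. Cousins, S. Haddadan and E. Upfal, ``Making mean-estimation more efficient using an MCMC trace variance approach: DynaMITE,'' arXiv preprint, 2020.

\bibitem{DKLR} P. Dagum, R. Karp, M. Luby and S. Ross, ``An optimal algorithm for Monte Carlo estimation,'' {\it SIAM J. Comput.}, vol. 29, pp. 1484--1496, 2000.

\bibitem{DLP} J. Ding, J. R. Lee and Y. Peres, ``Cover times, blanket times, and majorizing measures,'' {\it Ann. of Math.}, vol. 175, pp. 1409--1471, 2012; arXiv:1004.4371.

\bibitem{FG} J. M. Flegal and L. Gong, ``Relative fixed-width stopping rules for Markov chain Monte Carlo simulations,'' {\it Statist. Sinica}, vol. 25, 2015.

\bibitem{GW} P. W. Glynn and W. Whitt, ``The asymptotic validity of sequential stopping rules for stochastic simulations,'' {\it Ann. Appl. Probab.}, vol. 2, 1992.

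\bibitem{Hsu} D. Hsu, A. Kontorovich, D. A. Levin, Y. Peres and C. Szepesv\'ari, ``Mixing time estimation in reversible Markov chains from a single sample path,'' arXiv:1708.07367, 2017.

\bibitem{Huber} M. Huber, ``Tight relative estimation in the mean of Bernoulli random variables,'' arXiv:2210.12861, 2022.

\bibitem{JVV} M. Jerrum, L. Valiant and V. Vazirani, ``Random generation of combinatorial structures from a uniform distribution,'' {\it Theoret. Comput. Sci.}, vol. 43, 1986.

\bibitem{LW} L. Lov\'asz and P. Winkler, ``Exact mixing in an unknown Markov chain,'' {\it Electron. J. Combin.}, vol. 2, 1995.

\bibitem{LP} R. Lyons and Y. Peres, {\it Probability on Trees and Networks}, Cambridge University Press, 2016.

\bibitem{Paulin} D. Paulin, ``Concentration inequalities for Markov chains by Marton couplings and spectral methods,'' {\it Electron. J. Probab.}, vol. 20, 2015.

\bibitem{PW} J. G. Propp and D. B. Wilson, ``How to get a perfectly random sample from a generic Markov chain and generate a random spanning tree of a directed graph,'' {\it J. Algorithms}, vol. 27, 1998.

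\bibitem{Schruben} L. Schruben, ``Confidence interval estimation using standardized time series,'' {\it Oper. Res.}, vol. 31, 1983.

\bibitem{Sethi} A. Sethi, K. S. Sagar, S. Agrawal, D. Basu and P. N. Karthik, ``Asymptotically optimal sequential testing with Markovian data,'' arXiv:2602.17587, 2026.

\bibitem{Tal} M. Talagrand, {\it Upper and Lower Bounds for Stochastic Processes}, first edition, Springer, 2014.

\bibitem{WK} G. Wolfer and A. Kontorovich, ``Estimating the mixing time of ergodic Markov chains,'' arXiv:1902.01224, 2019.

\bibitem{YM} B. Yu and P. Mykland, ``Looking at Markov samplers through cusum path plots: a simple diagnostic idea,'' {\it Stat. Comput.}, vol. 8, 1998.

\end{thebibliography}

\end{document}
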